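# Nonlinear factor-guided functional PCA: recovering finite-rank factor processes from two visits per subject

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor models for high-dimensional functional data usually take the observed variables to be linear in the factor processes. We let them be generated from the current factor values by an unknown time-invariant Markov kernel, and use the finite Karhunen–Loève expansions of the factors for identification. Suppose that the scores have a continuous positive density on a connected open set and that each factor is nondegenerate at pairs of times. Then the only functions of the factors whose covariance has finite rank are polynomials. It follows that two visits per subject identify the number of factors, their eigenfunctions and, up to location and scale, their means and covariances. This requires that the factors have approximately unbiased estimators and that their eigenspaces satisfy a non-resonance condition. For factors of equal rank, the latter only asks that the eigenspaces be distinct. No independence, normality or rotation constraint is used.

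We also construct a polynomial-time estimator for $q$ factors, $n$ subjects and $p$ variables. Its squared error is $O_p(n^{-2r/(2r+1)}+n^{-2\beta/(2\beta+q)}+p^{-1})$ for a fixed common rank, scores on a smooth convex body, $r$-smooth curves, $\beta$-smooth pervasive links and weakly dependent errors. When $\beta\ge rq$ and the rank is at least three, this rate is minimax for the joint recovery of covariances and factor values, with a lower bound that already holds for known linear loadings.

*Key words:* Functional principal components; identifiability; minimax rate; nonlinear factor model; sparse design.

## 1 Introduction

Cohort studies often record thousands of variables at each of a few irregular visits. The variables may be imaging summaries, counts or binary symptoms, and they are thought to reflect a small number of underlying processes. Linear factor models for high-dimensional functional data were developed by Guo, Qiao and Wang (2022) and Tavakoli, Nisol and Hallin (2023). Wen and Lin (2022) proposed factor-guided functional principal component analysis (FaFPCA), in which $X_i(t)=\mathbf Bh_i(t)+u_i(t)$ and each factor process has its own truncated Karhunen–Loève expansion. They raised the question of whether a nonlinear version, suitable for discrete data, is theoretically and computationally feasible.

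However, an unknown nonlinearity makes the factors hard even to define, because the link can absorb any invertible transformation of them. Feng (2023) estimates the common component of a nonlinear factor model at the optimal rate, but notes that the latent variables themselves cannot be recovered without further restrictions.

The available restrictions fall roughly into three groups. The first constrains the measurement mechanism. Hall, Müller and Yao (2008) use a known link, and Wang, Zhang and Shi (2025) study a structured nonlinear factor model for functional data. Hu and Schennach (2008) identify an unknown kernel from three measurements, assuming that a known functional of it equals the latent value. The second group constrains the latent distribution. Nonlinear independent component analysis uses temporal dependence together with independence of the sources (Hyvärinen and Morioka, 2017; Hälvä et al., 2021, 2024). Feizi and Tse (2017) show that, for standardized Gaussian variables, no coordinatewise transformation increases the variance explained by principal components. The third group constrains the temporal rank. The closest result known to us is that of Freyberger (2018), who identifies unknown monotone transformations of a scalar panel outcome with $K$ interactive effects from $2K+1$ periods. His transformations may change over time, so his model is not contained in ours.

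In this paper, we show that the finite expansions in FaFPCA, introduced there for dimension reduction, also determine the latent coordinates. Under a density condition and a nondegeneracy condition, a non-polynomial transformation of the factors has infinite rank. If the factors have a common rank, a nonlinear polynomial has larger rank than they do. The factors can therefore be sought as the functions of the data with the lowest temporal rank. Rank is a property of the covariance, so two randomly timed visits suffice, however large the rank is. The scores may be dependent and non-Gaussian, and every variable may depend on all factors in an unknown way.

Estimation needs a quantitative form of this fact. For bounded scores on a smooth convex body, we prove that the variance left unexplained by $K$ components controls the squared distance from a normalized Lipschitz transformation to a true factor. This makes every low-lying stationary point of a simple moment criterion accurate. With a fixed common rank, sufficiently smooth pervasive links and weakly dependent errors, the squared error is $n^{-2r/(2r+1)}+p^{-1}$. The first term is the usual rate for one directly measured sparse process (Hall, Müller and Wang, 2006; see Yan and Yao, 2026, for recent theory). For comparison, the eigenfunction bound stated by Wen and Lin (2022) for the linear model with fixed $K$ is $\min(n,p)^{-2r/(2r+1)}$.

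Section 2 presents the model, its identification and the estimator. Section 3 gives the stability inequality and the rates. Section 4 contains examples, and Section 5 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Model and Estimation

### 2.1 Nonlinear FaFPCA Model

Independent and identically distributed subjects $i=1,\dots,n$ carry factor processes
$$h_{ik}(t)=\mu_k(t)+\Phi_k(t)'\zeta_{ik},\qquad k=1,\dots,q,\quad t\in[0,1].\tag{1}$$
Here $\mu_k$ and $\Phi_k:[0,1]\to\mathbb R^{K_k}$ are continuous. The components of $\Phi_k$ form a basis of a space $V_k$, the span of the eigenfunctions of factor $k$. The score vector $\zeta_i=(\zeta_{i1}',\dots,\zeta_{iq}')'\in\mathbb R^D$ has mean zero and finite variance. We drop $i$ when possible and write $h(t)=\mu(t)+L_t\zeta$ and $C(s,t)=\operatorname{cov}\{h(s),h(t)\}$.

The visit times $T_{il}$ are independent and uniform on $[0,1]$, and independent of the scores. Given the scores and times, the observations $X_{il}\in\mathbb R^p$ are independent, with
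$$X_{il}\sim Q\{\,\cdot\mid h_i(T_{il})\}.\tag{2}$$
The Markov kernel $Q$ is unknown. Let $\nu$ be the law of $h(T)$ and let $Qf(x)=\int f\,dQ(\cdot\mid x)$. Let $\mathcal H$ be the closure in $L^2(\nu)$ of $\{Qf:f\text{ bounded and measurable}\}$. We call $Q$ *complete* if $\mathcal H=L^2(\nu)$.

A product of function spaces means the span of the pointwise products of their elements. For a multi-index $\alpha$, put $V^\alpha=V_1^{\alpha_1}\cdots V_q^{\alpha_q}$, and let $e_k$ be the $k$th unit multi-index. The identification conditions are as follows.

**(I1)** $\zeta$ has a density $\rho$ that is continuous and positive on a connected open set $\Omega$ and zero elsewhere.

**(I2)** For each $k$, $\Phi_k(t)\ne0$ for $0<t<1$, and $\Phi_k(s),\Phi_k(t)$ are linearly independent for almost every $(s,t)$.

**(I3)** The coordinate functions $x_1,\dots,x_q$ belong to $\mathcal H$.

**(I4)** (Non-resonance) $V^\alpha\not\subset V_k$ for every $k$ and every $\alpha\notin\{0,e_k\}$.

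The second part of (I2) says that $h_k(s)$ and $h_k(t)$ are not perfectly correlated. It is automatic for analytic eigenfunctions when $K_k\ge2$.

Condition (I3) says that the factors have approximately unbiased estimators. It holds in the linear model when $\mathbf B$ has full column rank and the errors have conditional mean zero and finite variance. It also holds for every complete kernel. By uniqueness of Fourier and Laplace transforms, two complete examples with an arbitrary injective Borel map $g$ are:

- $X=g(h)+u$, where $u$ is independent of $h$ and its characteristic function has no zeros;
- conditionally independent Poisson counts with mean vector $g(h)$.

For $F\in L^2(\nu)$, let $C_F$ be the covariance operator of the process $F\{h(t)\}$, and let $V(F)$ be the closure of its range.

**Theorem 1.** *Assume (I1) and (I2), and let $F\in L^2(\nu)$.*

*(a) $C_F$ has finite rank if and only if $F$ equals a polynomial $\nu$-almost everywhere.*

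*(b) If $F$ is a nonconstant polynomial, then $V(F)\supset V^\alpha$ for every monomial $x^\alpha$ of top degree in $F$. If $F=a'x+b$, then $V(F)=\sum_{k:a_k\ne0}V_k$.*

*(c) If $|\alpha|\ge2$ and $\alpha_k\ge1$, then $\dim V^\alpha>K_k$.*

Suppose that all ranks equal $K$. Theorem 1 then shows that $C_F$ has rank at least $K$ for nonconstant $F$. Equality holds exactly when $F$ is affine and involves only factors with the same $V_k$. It also shows that (I4) reduces to the requirement that $V_1,\dots,V_q$ be distinct. These spaces may overlap.

**Theorem 2.** *Let two models of the form (1)–(2), the second marked by tildes, satisfy (I1)–(I3) and give the same law to $(T_1,X_1,T_2,X_2)$.*

*(a) If both satisfy (I4), then $\tilde q=q$. After relabeling the factors, there are a nonsingular diagonal matrix $A$ and a vector $b$ such that*
$$\tilde\mu(t)=A\mu(t)+b,\qquad \tilde C(s,t)=A\,C(s,t)A'.$$
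*Moreover, a sequence of bounded $\mathbb R^q$-valued functions $f_j$ satisfies $Qf_j\to Ax+b$ in $L^2(\nu)$ if and only if $\tilde Qf_j\to\tilde x$ in $L^2(\tilde\nu)$.*

*(b) Suppose, instead of (I4), that the factors within each model have a common rank. Then $\tilde q=q$ and $\tilde K=K$. The conclusions of (a) hold with a nonsingular $A$ such that $A_{kl}=0$ unless $\tilde V_k=V_l$.*

*(c) In either case, if both kernels are complete and the laws of three visits agree, then $\tilde Q(\cdot\mid Ax+b)=Q(\cdot\mid x)$ for $\nu$-almost every $x$.*

Theorem 2 holds at fixed $p$. Part (a) identifies the ranks, eigenfunctions and eigenvalue ratios of the factors, as well as their cross-correlations. Part (b) shows that only a linear indeterminacy remains when factors of equal rank share an eigenspace.

### 2.2 Estimation Procedure

We now take $p$ large, a common rank $K$, and two visits per subject. The procedure uses a target accuracy $\delta$, smoothness indices $r,\beta\ge2$, and fixed integers $d,\kappa,J_0$, with $J_0$ a power of two.

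**Step 1: compression.** Split the subjects into halves. Let $\hat{\mathbf B}$ be $p^{1/2}$ times the matrix of the $d$ leading eigenvectors of $\sum_iX_{i1}X_{i1}'$, computed from the first half. For any other observation $X$, let $Z$ be $p^{-1}\hat{\mathbf B}'X$ with each coordinate truncated to $[-\kappa,\kappa]$. This is the first step of Wen and Lin (2022), except that $d$ may exceed $q$.

**Step 2: moment criterion.** A candidate for one factor is a triple $\theta=(f,m,v)$. It consists of a decoder $f:[-\kappa,\kappa]^d\to\mathbb R$, a mean function $m$, and a temporal basis $v:[0,1]\to\mathbb R^K$.

We use B-splines of order $\lceil\max(r,\beta)\rceil$ and define a convex set $\Theta(J,\tau)$ by two requirements.

- The function $f$ is a tensor-product spline with knots $J^{-1}\mathbb Z$. Its coefficients are bounded by $\kappa$, and neighboring coefficients differ by at most $\kappa/J$.
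- The functions $m$ and $v$ are splines with knots $\tau^{-1}\mathbb Z$. Their coefficients, in $\mathbb R$ and $\mathbb R^K$ respectively, have norm at most $\kappa$.

Thus $f,m,v$ and the first partial derivatives of $f$ are bounded by $\kappa$. Let $J$ and $\tau$ be the smallest powers of two exceeding $\delta^{-1/\beta}$ and $\delta^{-1/r}$, and write $\Theta=\Theta(J,\tau)$.

Put $Y_l=f(Z_l)-m(T_l)$. Let $\mathbb P_n$ average over the second half of the subjects and over both orderings of their visits. Define
$$\hat a=\mathbb P_nY_1^2,\qquad \hat b=\mathbb P_nY_1v(T_1),\qquad \hat c=\mathbb P_nm(T_1),$$
$$\hat\Gamma=\mathbb P_nv(T_1)v(T_1)',\qquad \hat S=\mathbb P_nY_1Y_2\,v(T_1)v(T_2)',$$
$$\hat{\mathcal L}(\theta)=\hat a-\operatorname{tr}\{(2I-\hat\Gamma)\hat S\}+|\hat b|^2+(\hat a-1)^2+\hat c^2.\tag{3}$$
The first two terms estimate the error of reconstructing $Y$ from the basis $v$. The others fix location and scale. The idea of transforming variables to improve a low-rank fit goes back to Kruskal and Shepard (1974).

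**Step 3: descent.** Start from each point of $\Theta(J_0,J_0)$ whose coefficients are multiples of $J_0^{-2}$. The number of these points does not depend on $n$ or $p$. By knot insertion, they lie in $\Theta$ once $J,\tau\ge J_0$.

At the current point $\theta$, let $\theta^+$ minimize the derivative $D\hat{\mathcal L}(\theta)[\theta^+-\theta]$ over $\Theta$. This is a linear program for $f$ and is explicit for $m$ and $v$. Stop if the minimum is at least $-\delta^2$. Otherwise move to $\theta+\delta^3(\theta^+-\theta)$. This is the Frank–Wolfe method (see Lacoste-Julien, 2016).

### 2.3 Determining the number of factors and eigenfunctions

Accept an output of Step 3 if $\hat{\mathcal L}\le\delta^{1/2}$. Try the ranks $1,2,\dots$ up to a fixed upper bound for $K$, and let $\hat K$ be the first with an accepted output. Group two accepted outputs together if their kernels $v(s)'v(t)$ are within $\delta^{1/2}$ in $L^2$. Let $\hat q$ be the number of groups.

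Choose one output $(\hat f_k,\hat m_k,\hat v_k)$ from each group, with corresponding matrix $\hat S_k$, and set
$$\hat C_k(s,t)=\hat v_k(s)'\hat S_k\hat v_k(t).$$
The eigenfunctions of $\hat C_k$ estimate those of factor $k$, and $\hat f_k(Z)$ estimates its value at a visit.

## 3 Theoretical Properties

We fix $q$, $K$, $\rho$ and a constant $M$, and impose the following conditions. We write $C^r$ and $C^\beta$ for Hölder classes.

**(A1)** Condition (I1) holds, $\rho$ is bounded, and $\Omega$ is bounded and convex with a $C^1$ boundary.

**(A2)** $(\mu,\Phi)$ lies in a set $\mathscr A$ that is bounded in $C^r[0,1]$ and closed under uniform convergence. Every member satisfies (I2), has $\Phi_k(t)\neq0$ on all of $[0,1]$, and has distinct $K$-dimensional spaces $V_1,\dots,V_q$.

**(A3)** $X_{il}=g\{h_i(T_{il})\}+u_{il}$. Let $\mathcal B$ be a fixed closed ball containing the unit neighborhood of all possible values of $h$. Each coordinate of $g$ has $C^\beta(\mathcal B)$ norm at most $M$, and
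$$p^{-1}|g(x)-g(y)|^2\ge|x-y|^2/M,\qquad x,y\in\mathcal B.$$

**(A4)** There is a subject-level random element $\omega_i$, which determines $\zeta_i$, given which the pairs $(T_{il},X_{il})$ are i.i.d. and $T_{il}$ is uniform. For some $\varepsilon\ge p^{-1/2}$,
$$\mathbb E|u_{il}|^4\le Mp^2,\qquad \sup_{|w|=1}\mathbb E(w'u_{il})^4\le Mp^2\varepsilon^4.$$

The set $\mathscr A$ may be a single model. Another example, denoted $\mathscr A_M$, is the $C^r$ ball of radius $M$ restricted by three lower bounds of $1/M$. These apply to the singular values of $(\Phi_k(t),d\Phi_k(t)/dt)$, the eigenvalues of $\int\Phi_k\Phi_k'$, and the distances between the projections onto the $V_k$.

The inequality in (A3) is the nonlinear form of pervasiveness. It holds for $g_j(x)=\ell_j(a_j+b_j'x)$ when $p^{-1}\sum_jb_jb_j'$ is uniformly positive definite and the derivatives of the unknown links $\ell_j$ are bounded away from zero on the relevant range.

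Condition (A4) holds with $\varepsilon=p^{-1/2}$ for conditionally independent, centered errors with bounded fourth moments. This includes Bernoulli and Poisson variables. It also permits errors that are dependent over time. If the factors have further Karhunen–Loève terms of $L^4$ norm $\varepsilon_0$ and remain in $\mathcal B$, these terms can be absorbed in $u$ with $\varepsilon=p^{-1/2}+\varepsilon_0$. The rank therefore need not be exactly finite for estimation.

Let $e_K(F)^2$ be the sum of the eigenvalues of $C_F$ beyond the $K$th.

**Theorem 3.** *Assume (A1) and (A2). For each $\kappa_1$ there is a constant $C$, uniform over $\mathscr A$, with the following property. If $F$ and its Lipschitz constant on $\mathcal B$ are bounded by $\kappa_1$, and $\operatorname{tr}C_F\ge1/4$, then*
$$\min_{k,a,b}\|F-ax_k-b\|_{L^2(\nu)}\le C\,e_K(F).$$

The bound is linear, so removing the unknown link is a well-posed problem. To state the rate, we standardize the factors. Put $\sigma_k^2=\int\operatorname{var}h_k(t)\,dt$ and $h_k^*=(h_k-\int\mu_k)/\sigma_k$. Let $\mu_k^*$ and $C_k^*$ be the mean and covariance of $h_k^*$.

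**Theorem 4.** *Assume (A1)–(A4), and fix $d$, $\kappa$ and $J_0$ sufficiently large, in that order. For each $\eta>0$ there are constants $C_\eta,\delta_\eta>0$ such that, whenever*
$$n^{-r/(2r+1)}+n^{-\beta/(2\beta+q)}+\varepsilon\le\delta\le\delta_\eta,\tag{4}$$
*the following holds with probability at least $1-\eta$. We have $\hat K=K$ and $\hat q=q$, and after relabeling and changes of sign,*
$$\sum_{k=1}^q\Big[\|\hat C_k-C_k^*\|^2+\|\hat m_k-\mu_k^*\|^2+\mathbb E_{\rm new}\{\hat f_k(Z)-h_k^*(T)\}^2\Big]\le C_\eta\delta^2.$$
*Here $\mathbb E_{\rm new}$ averages over a visit of a new subject. All constants are uniform over the models satisfying (A1)–(A4) and do not depend on $n$, $p$ or $\varepsilon$. The running time is polynomial in $n$ and $p$.*

By the Weyl and Davis–Kahan inequalities, the eigenvalues have error $O_p(\delta)$. So does each eigenfunction whose eigenvalue is bounded away from the others. No gap between the variances of different factors is needed.

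**Theorem 5.** *Let $K\ge3$, $r\ge2$, $\rho(\zeta)\propto(1-|\zeta|^2)_+^4$, and let $M$ be large. Suppose that $X=\mathbf Bh+u$ with independent standard normal errors, where $\mathbf B$ is known, has bounded entries and satisfies $\mathbf B'\mathbf B=pI_q$. There is $c>0$ such that, for all large $n$ and all $p\ge q$,*
$$\inf_{\hat C}\sup_{\mathscr A_M}\mathbb P\Big\{\min_{\rm relabelings}\sum_k\|\hat C_k-C_k^*\|^2\ge c\,n^{-2r/(2r+1)}\Big\}\ge c.$$
*The infimum is over estimators based on two visits per subject. Moreover, in each of these models $\mathbb E|f(X)-h^*(T)|^2\ge c/p$ for every measurable $f$.*

**Remark 1.** If $\beta\ge rq$ and $\varepsilon=p^{-1/2}$, Theorem 4 allows $\delta^2\asymp n^{-2r/(2r+1)}+p^{-1}$. By Theorem 5 this is the minimax rate for the joint loss over that class when $K\ge3$. Not knowing the $p$ link functions then costs only a constant factor. Logistic, probit and exponential links with bounded coefficients are $\beta$-smooth for every $\beta$.

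## 4 Examples

The following examples are analytic. We report no simulations or data analysis.

**Ignoring the link.** Let $h(t)=\xi_1\cos2\pi t+\xi_2\sin2\pi t$, with bounded scores satisfying (I1), and let every variable have mean $g_0\{h(t)\}$. A linear factor analysis recovers $g_0(h)$. For $g_0(x)=x+x^3$, this process has four eigenfunctions instead of two. For logistic $g_0$, it has infinitely many by Theorem 1.

**Rank one.** If $h(t)=\xi\phi(t)$, then $h^3$ also has rank one, with eigenfunction proportional to $\phi^3$. The kernel can absorb the cube root, so (I2) cannot be dropped.

**Resonance.** Suppose that $\mu=0$, the scores have all moments, $Q$ is complete, and $V^\alpha\subset V_k$ for some $\alpha\notin\{0,e_k\}$. Theorem 1(c) forces $\alpha_k=0$. Hence $h(t)^\alpha=\Phi_k(t)'P(\zeta)$ for a polynomial map $P$ of the other factors' scores. Replacing $h_k$ by $h_k+h^\alpha$ is an invertible change of latent coordinates. It acts on the scores by a volume-preserving shear, so after recentering them it preserves (1) and (I1)–(I3). The kernel absorbs this change for any number of visits, and $h_k$ is not identified. A concrete case is $V_1=\operatorname{span}(\cos\pi t,\sin\pi t)$ and $V_2=V_1^2$.

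## 5 Discussion

Finite temporal rank can take over the role that independence or a known link plays in other nonlinear latent variable models. Cross-sectional dependence removes the noise, and temporal dependence selects the latent coordinates.

Several limitations remain. The kernel in Theorem 2 must not change with time. Gaussian scores are covered by Theorems 1 and 2, but not by the rates. The constant in Theorem 3 comes from a compactness argument, so we have no result for diverging $K$ or $q$, and the fixed number of starting values may be very large. The tuning is not adaptive, and we do not claim that the link term is optimal when $\beta<rq$. Finally, we recover the factors at the visits and their population structure. Two visits cannot determine a subject's whole curve when $K>2$.

## Supplementary Materials A: Notations

We write $|\cdot|$ for the Euclidean norm or Lebesgue measure, $\|\cdot\|$ for $L^2$ and Hilbert–Schmidt norms, and $s_{\min}$ for the smallest singular value. Let $\mathbb H=L^2(\rho\,d\zeta\,dt)$. We identify $W\in\mathbb H$ with the operator $\psi\mapsto\int W(\cdot,t)\psi(t)\,dt$ from $L^2[0,1]$ to $L^2(\rho)$, whose adjoint is $W^*$.

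For $\bar F=F\{h(t)\}-\mathbb EF\{h(t)\}$, we have $C_F=\bar F^*\bar F$. Thus $e_K(F)$ is the distance from $\bar F$ to the operators of rank at most $K$. Also, $\psi\perp V(F)$ exactly when $\int F\{h(t)\}\psi(t)\,dt$ is almost surely constant.

Put $U_t=\mu(t)+L_t\Omega$ and $U=\bigcup_tU_t$. Let $L_{s,t}$ be $L_s$ stacked on $L_t$. By (I2) it has rank $2q$ for almost every $(s,t)$. For such pairs, $\ker L_s+\ker L_t=\mathbb R^D$.

Under (A2), $\mathscr A$ is compact in the uniform norm. Hence $s_{\min}(L_t)$, the eigenvalues of $\int\Phi_k\Phi_k'$, and the distances between the $V_k$ are uniformly bounded below. Constants $c,C$ may change from line to line, and $C_\eta$ may also depend on the probability level.

## Supplementary Materials B: Proofs

**Proof of Theorem 1.** (a) A polynomial in $h(t)$ is a finite sum of products of functions of $\zeta$ and functions of $t$, so it has finite rank. For the converse we use the differencing device behind the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973).

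Suppose that $C_F$ has rank $N$. For $t$ outside a null set, $F\{h(t)\}$ lies in $L^2(\rho)$, and its centered version lies in a fixed $N$-dimensional space. Call such a $t$ *bad* if $F$ is not almost everywhere equal to a polynomial on $U_t$.

If the bad times do not form a null set, we can successively choose bad times $t_0,\dots,t_N$ with every $L_{t_l,t_{l'}}$, $l\ne l'$, of rank $2q$. The functions $a_l(\zeta)=F\{h(t_l)\}$ then satisfy a nontrivial relation $\sum_lc_la_l=\text{const}$. We may assume $c_0\ne0$.

By (I1), the $a_l$ are locally integrable on $\Omega$, and $\partial_wa_l=0$ as a distribution for $w\in\ker L_{t_l}$. Differentiating the relation gives
$$\partial_{w_1}\cdots\partial_{w_N}a_0=0\qquad\text{for all }w_l\in\ker L_{t_l}.$$
Since $\ker L_{t_l}+\ker L_{t_0}=\mathbb R^D$, all derivatives of $a_0$ of order $N$ vanish. If $N=0$, then $a_0$ is already constant. As $\Omega$ is connected, $a_0$ is a polynomial. It is constant along $\ker L_{t_0}$, so it is a polynomial in $h(t_0)$. This contradicts the choice of $t_0$.

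Thus, for almost every $t$, $F$ agrees almost everywhere on $U_t$ with a polynomial $P_t$. For each $t_0\in(0,1)$, the sets $U_t$ with $t$ near $t_0$ contain a common ball, so these polynomials coincide. Connectedness of $(0,1)$ gives a single polynomial.

(b) Let $c_\alpha x^\alpha$ be a term of top degree in $F$. The integral $\int F\{h(t)\}\psi(t)\,dt$ is a polynomial in $\zeta$. Its part that is homogeneous of degree $\alpha_k$ in each $\zeta_k$ is
$$c_\alpha\int\psi(t)\prod_k\{\Phi_k(t)'\zeta_k\}^{\alpha_k}\,dt.\tag{5}$$
By polarization, (5) vanishes identically exactly when $\psi\perp V^\alpha$. A polynomial that is constant on the open set $\Omega$ is constant everywhere. Both assertions follow.

(c) By Fubini's theorem, each $V_l$ contains a function that is nonzero almost everywhere. Multiplication by such a function is injective. It therefore suffices to show that $\dim V_kV_l>K_k$, where $l=k$ is allowed.

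Otherwise $V_kV_l=v_0V_k$ for such a function $v_0\in V_l$. For each $v\in V_l$, multiplication by $v/v_0$ then preserves $V_k$. So $(v/v_0)(t)\Phi_k(t)=H\Phi_k(t)$ almost everywhere for a fixed matrix $H$. Since $\Phi_k(t)\neq0$, the ratio $v/v_0$ takes its values among the eigenvalues of $H$. Hence $\Phi_l/v_0$ takes finitely many values almost everywhere, which contradicts (I2). ∎

**Proof of Theorem 2.** For $F,G\in L^2(\nu)$, let $M_{F,G}(s,t)=\mathbb E[F\{h(s)\}G\{h(t)\}]$. The operator with this kernel is a product of two Hilbert–Schmidt operators. Its trace is $\int FG\,d\nu$, and $\|M_{F,G}\|\le\|F\|\|G\|$. For bounded $f_1,f_2$,
$$M_{Qf_1,Qf_2}(s,t)=\mathbb E\{f_1(X_1)f_2(X_2)\mid T_1=s,T_2=t\},$$
which is the same in both models. Taking traces shows that $Qf\mapsto\tilde Qf$ is well defined and extends to an isometry $\mathcal I$ of $\mathcal H$ onto $\tilde{\mathcal H}$. It satisfies $\mathcal I1=1$ and $\tilde M_{\mathcal IF,\mathcal IG}=M_{F,G}$. It therefore preserves mean functions, cross-covariances and the spaces $V(F)$. For (a) and (b), it remains to show that $\mathcal I^{-1}\tilde x=Ax+b$.

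(a) The family $\mathscr V$ of nonzero finite-dimensional spaces $V(F)$, $F\in\mathcal H$, is common to both models. Call a member *prime* if it contains no other member and no product of two or more members.

By (I3), each $V_k$ belongs to $\mathscr V$. By Theorem 1, each member contains some $V^\alpha$ with $\alpha\ne0$. A prime member must therefore equal some $V_k$.

Conversely, each $V_k$ is prime. A member contained in $V_k$ contains some $V^\alpha$, and (I4) forces $\alpha=e_k$, so the member equals $V_k$. A product of members contains some $V^\alpha$ with $|\alpha|\ge2$, so it cannot lie in $V_k$.

The $V_k$ are distinct by (I4), so the two models have the same list of spaces. Finally, Theorem 1(b) and (I4) show that $V(F)=V_k$ only when $F=ax_k+b$ with $a\ne0$.

(b) By Theorem 1, $K$ is the least rank of $C_F$ over nonconstant $F\in\mathcal H$. The minimizers span the affine functions, and each involves only factors with a common $V_k$. The isometry preserves these objects.

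(c) The law of $h(t)$ is absolutely continuous and depends continuously on $t\in(0,1)$ in total variation. Approximating a bounded $F$ by bounded continuous functions shows that $t\mapsto F\{h(t)\}$ is continuous into $L^3(\rho)$. Hence the conditional expectation of $f_1(X_1)f_2(X_2)f_3(X_3)$ given the times has a continuous version on $(0,1)^3$. Its diagonal identifies $\int Qf_1\,Qf_2\,Qf_3\,d\nu$.

By completeness, $\mathcal I(Qf\cdot F)=\tilde Qf\cdot\mathcal IF$ for all $F\in L^2(\nu)$. So all mixed moments, and thus all joint laws, of the bounded variables $Qf$ agree with those of the $\tilde Qf$. Passing to $L^2$ limits, $(Ax+b,Qf(x))$ under $\nu$ has the law of $(\tilde x,\tilde Qf(\tilde x))$ under $\tilde\nu$. Hence $Qf(x)=\tilde Qf(Ax+b)$ almost everywhere. Apply this to a countable determining class of functions $f$. ∎

The next lemma is a compactness statement in the spirit of velocity averaging (Golse et al., 1988).

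**Lemma 1.** *Assume (A1) and (A2). Let $(\mu^j,\Phi^j)\to(\mu,\Phi)$ uniformly in $\mathscr A$, and let $W_j=F_j\{h^j(t)\}$ satisfy $\|W_j\|\le1$. Along a subsequence:*

*(i) $W_j$ converges weakly in $\mathbb H$ to $W=F\{h(t)\}$ for some $F\in L^2(\nu)$;*

*(ii) $W_j^*\chi\to W^*\chi$ in norm for every $\chi\in L^2(\rho)$;*

*(iii) $W_j\psi\to W\psi$ in norm for every bounded $\psi$.*

*Proof.* Near each point of the open set $U$, the density of $h^j(T)$ is bounded below for all large $j$. So along a subsequence, $F_j\to F$ weakly in $L^2$ on compact subsets of $U$, and $W_j\to W$ weakly in $\mathbb H$.

Let $\chi$ be continuous with compact support in $\Omega$. The image of $\chi\rho\,d\zeta$ under $h^j(t)$ has a density $r_{j,t}$, obtained by integrating over fibers. For large $j$ these densities are supported in a fixed compact subset of $U$, and they converge uniformly to $r_t$. Hence $(W_j^*\chi)(t)=\int F_jr_{j,t}\to\int Fr_t$, pointwise and boundedly in $t$. Such $\chi$ are dense, which proves (i) and (ii).

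For (iii), it suffices to show that $\{W_j\psi\}$ is precompact. Let $N_\lambda=\{(s,t):s_{\min}(L_{s,t})<2\lambda\}$, so that $|N_\lambda|\to0$ as $\lambda\to0$. Off $N_\lambda$, we have $s_{\min}(L^j_{s,t})\ge\lambda$ for large $j$. For any $a\ge0$,
$$\iint_{N_\lambda}a(s)a(t)\,ds\,dt\le|N_\lambda|^{1/2}\int a^2.\tag{6}$$

*Boundary part.* Note that $0\in\Omega$. Call $\zeta\in\Omega$ *outer* at time $t$ if $L_t^j\zeta\notin(1-\epsilon)L_t^j\Omega$. Given $\lambda$, there is $\epsilon>0$ such that no $\zeta$ is outer at both $s$ and $t$ when $s_{\min}(L^j_{s,t})\ge\lambda$.

Indeed, otherwise we could take separating hyperplanes and let $\epsilon\to0$ along a convergent subsequence. This would give a point of $\partial\Omega$ with an outer normal in each of two limiting row spaces. These spaces meet only at zero, whereas a $C^1$ boundary has a unique normal direction.

Let $W_j^{\rm out}$ be $W_j$ restricted to outer points. Expanding the squared norm as a double integral over time and using (6) gives $\|W_j^{\rm out}\psi\|^2\le C|N_\lambda|^{1/2}$.

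*Interior part.* The density of $L_t^j\zeta$ is at least $c_\epsilon>0$ on $(1-\epsilon)L_t^j\Omega$. So the rest of $W_j$ has the form $G_{j,t}(L_t^j\zeta)$, with $\int\|G_{j,t}\|^2_{L^2(\mathbb R^q)}dt\le C_\epsilon$. Split $G_{j,t}$ into Fourier frequencies $|\xi|\le R$ and $|\xi|>R$. The low frequencies contribute to $W_j\psi$ a uniformly bounded and uniformly Lipschitz family, which is precompact.

For the high frequencies, bound $\rho$ by a multiple of the standard normal density, and let $\mathbb E_0$ denote normal expectation. Take a second threshold $\lambda'$. Off $N_{\lambda'}$, the characteristic function of $L^j_{s,t}\zeta$ is at most $\exp\{-\lambda'^2(|\xi|^2+|\xi'|^2)/2\}$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\big|\mathbb E_0\,G^{\rm hi}_{j,s}(L_s^j\zeta)\,G^{\rm hi}_{j,t}(L_t^j\zeta)\big|\le C_{\lambda'}\Big(\int_{|\xi|>R}e^{-\lambda'^2|\xi|^2}d\xi\Big)^{1/2}\|G_{j,s}\|\,\|G_{j,t}\|.$$
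On $N_{\lambda'}$, the left side is at most $C\|G_{j,s}\|\|G_{j,t}\|$, because $L_t^j\zeta$ has a bounded density. By (6), these pairs contribute at most $C_\epsilon|N_{\lambda'}|^{1/2}$.

Choose $\lambda$, then $\epsilon$, then $\lambda'$, then $R$. All but finitely many $W_j\psi$ then lie within any prescribed distance of a precompact set. ∎

**Proof of Theorem 3.** Suppose that the inequality fails with $C=j$ for a model $(\mu^j,\Phi^j)$ and a function $F_j$. Then $e_K(F_j)\to0$. Passing to a subsequence, the models and the $F_j$ converge uniformly. In the limit, $C_F$ is nonzero and has rank at most $K$. By Theorem 1, $F=ax_k+b$ on $U$ for some $k$ and some $a\ne0$.

Decompose orthogonally in $\mathbb H$:
$$F_j(h^j)=a_jh_k^j+b_j+d_jW_j,\qquad \|W_j\|=1,\quad W_j\perp1,\ h^j_k.$$
Then $a_j\to a$, $0<d_j\to0$ and $e_K(F_j)=o(d_j)$. Let $P_j$ and $P$ project onto $V_k^j$ and $V_k$. Let $\Pi_0$ and $\Pi$ project in $L^2(\rho)$ onto $\operatorname{span}(\zeta_k)$ and $\operatorname{span}(1,\zeta_k)$.

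Let $H$ be a best rank-$K$ approximation of $\bar F_j$, written in blocks with respect to $\Pi_0$ and $P_j$. It differs from $a_j\Phi_k^{j\prime}\zeta_k$ by $O(d_j)$. So its $K\times K$ block $H_{11}$ has a bounded inverse, and its other blocks are $O(d_j)$. The rank constraint gives $H_{22}=H_{21}H_{11}^{-1}H_{12}=O(d_j^2)$. The corresponding block of $\bar F_j$ is $d_j(I-\Pi)W_j(I-P_j)$. Since $P_j\to P$, we conclude that
$$(I-\Pi)W_j(I-P)\to0.$$

Thus $W_j=\Pi W_j+(I-\Pi)W_jP+o(1)$. By Lemma 1, both terms converge in norm along a subsequence. The limit $W=G\{h(t)\}$ has norm one, is orthogonal to $1$ and $h_k$, and satisfies $(I-\Pi)W(I-P)=0$.

In particular, $W$ has finite rank, so $G$ is a polynomial. For every $\psi\perp V_k$, the function $W\psi$ is affine in $\zeta_k$ alone. By (5), any nonconstant top-degree monomial $x^\alpha\ne x_k$ of $G$ would have $V^\alpha\subset V_k$. This is excluded by Theorem 1(c) and the distinctness of the spaces. Hence $W\in\operatorname{span}(1,h_k)$, a contradiction. ∎

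The remaining lemmas assume (A1)–(A4) and (4). Put $G=p^{-1/2}g$ and $\gamma=p^{-1}\hat{\mathbf B}'g$. Both have bounded $C^\beta$ norm as Euclidean-valued maps, uniformly in $p$ and $d$.

**Lemma 2.** *Let $d$ be fixed and sufficiently large. With probability tending to one as $\delta\to0$, there is a map $f^*:\mathbb R^d\to\mathbb R^q$ with $C^\beta$ norm at most $C$ such that $f^*\{\gamma(x)\}=x$ for all $x\in U$.*

*Proof.* Let $\Sigma=\int GG'\,d\nu$, and let $\hat\Sigma$ be the average of $p^{-1}X_{i1}X_{i1}'$ over the first half. Condition (A4) gives $\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|^2\le C/n$ and $\|\mathbb E\hat\Sigma-\Sigma\|_{\rm op}\le C\varepsilon$.

The values of $G$ on a $d$-point net of $\mathcal B$ span a space within distance $Cd^{-1/q}$ of every $G(x)$. Put $G^\perp=(I-p^{-1}\hat{\mathbf B}\hat{\mathbf B}')G$. Optimality of principal components gives
$$\int|G^\perp|^2d\nu\le Cd^{-2/q}+2d\,\|\hat\Sigma-\Sigma\|_{\rm op}.$$
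This is below any prescribed constant, with high probability, if $d$ is large and then $\delta$ is small.

Both $G^\perp$ and its derivative are uniformly Lipschitz. Balls of any fixed radius centered in $U$ have $\nu$-mass bounded below, so $\sup_U|G^\perp|$ is also as small as we wish. By convexity of $\Omega$, each point of $U$ is within $C\ell$ of a ball of radius $c\ell$ contained in $U$, for every $\ell\in(0,1)$. Hence $\sup_U|DG^\perp|\le C(\ell+\sup_U|G^\perp|/\ell)$ is small too.

Using Taylor's formula for nearby points and the uniform bound for distant ones, we obtain $|G^\perp(x)-G^\perp(y)|\le|x-y|/(2\sqrt M)$ on $U$. By (A3),
$$|\gamma(x)-\gamma(y)|\ge|x-y|/(2\sqrt M),\qquad x,y\in U.\tag{7}$$

For $x_0\in U$, let $\Lambda(z)=D\gamma(x_0)^+\{z-\gamma(x_0)\}$. The pseudoinverse here is bounded by (7). The inverse function theorem shows that $\Lambda\circ\gamma$ has a uniformly $C^\beta$ inverse on a neighborhood of fixed size. By (7), $(\Lambda\circ\gamma)^{-1}\circ\Lambda$ sends $\gamma(x)$ to $x$ whenever $x\in U$ and $\gamma(x)$ lies in a ball of fixed radius about $\gamma(x_0)$. Combine a bounded number of these maps by a smooth partition of unity. ∎

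We now condition on the first half of the sample and on the event of Lemma 2. For large $\kappa$, truncation fixes $\gamma(\mathcal B)$, so
$$\mathbb E|Z-\gamma\{h(T)\}|^4\le C\varepsilon^4.\tag{8}$$

Regard $\theta$ as the element $(f(Z_1),m,v)$ of a Hilbert space whose first coordinate is any square-integrable function of $(\omega,T_1,Z_1)$. Its squared norm is $\|\theta\|^2=\mathbb Ef(Z_1)^2+\|m\|^2+\|v\|^2$. With $Y=Y_1$ and $\mathcal P_vY=v(T_1)'\mathbb E\{v(T_1)Y\mid\omega\}$, define
$$\mathcal R(\theta)=\Big(Y-\mathcal P_vY,\ \ \mathbb E\,Yv(T_1),\ \ \mathbb EY^2-1,\ \ \int m\Big).$$
This is a continuous polynomial map, whose first two derivatives are uniformly bounded on bounded sets. Because the visits are conditionally i.i.d., replacing $\mathbb P_n$ by $\mathbb E$ in (3) gives exactly $\mathcal L(\theta)=\|\mathcal R(\theta)\|^2$.

Let $\phi_k$ be an orthonormal basis of $V_k$, written as a vector, and let $\theta_k^*=(h_k^*(T_1),\mu_k^*,\phi_k)$. Then $\mathcal R(\theta_k^*)=0$. The set $\Theta$ and both criteria are invariant under $(f,m)\mapsto(-f,-m)$ and under orthogonal transformations of $v$. Let $\mathcal O_k$ be the orbit of $\theta_k^*$ under these symmetries. The orbits are uniformly separated.

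**Lemma 3.** *For $\theta\in\Theta$, $\min_k\operatorname{dist}(\theta,\mathcal O_k)\le C\{\|\mathcal R(\theta)\|+\varepsilon\}$.*

*Proof.* Put $F=f\circ\gamma$, which is bounded and Lipschitz. By (8), replacing $f(Z_1)$ by $F\{h(T_1)\}$ changes $\theta$ and $\mathcal R$ by $O(\varepsilon)$. Make this replacement and let $R=\|\mathcal R\|$. Since $\Theta$ is bounded, we may assume that $R$ is small.

The function $\mathbb E(Y\mid T_1)=\mathbb E(Y-\mathcal P_vY\mid T_1)+v(T_1)'\mathbb E\,Yv(T_1)$ has norm $O(R)$. Hence $\|\bar F\|=1+O(R)$ and $\int F\,d\nu=O(R)$. Centering commutes with $\mathcal P_v$, so $e_K(F)\le\|\bar F-\mathcal P_v\bar F\|\le R$. Theorem 3 now gives $F(h)=\pm h_k^*+O(R)$ for some $k$, and then $m=\pm\mu_k^*+O(R)$.

Write $v=H\phi_k+w$, where $H$ is a matrix and the components of $w$ are orthogonal to $V_k$. Since $\operatorname{cov}(\zeta_k)$ is nonsingular, the bound on $\bar F-\mathcal P_v\bar F$ gives
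$$\phi_k-H'v=(I-H'H)\phi_k-H'w=O(R).$$
The two terms are orthogonal. So $H$ is within $O(R)$ of an orthogonal matrix, and $\|w\|=O(R)$. ∎

**Lemma 4.** *Fix $\theta^\circ\in\Theta$ and $c_1,\eta>0$, and write $\Delta=\theta-\theta^\circ$. With probability at least $1-\eta$, the following hold for all $\theta\in\Theta$. The five moments in (3) are within $C_\eta\delta$ of their expectations, and*
$$\big|D\hat{\mathcal L}(\theta)[\Delta]-D\mathcal L(\theta)[\Delta]\big|\le c_1\|\Delta\|^2+C_\eta\delta^2.$$

*Proof.* Let $\Psi_\theta$ be a fixed polynomial in the values of $\theta$ and $\theta^\circ$ at a subject's two visits, vanishing when $\theta=\theta^\circ$. These values are bounded, so $\Psi_\theta$ is Lipschitz in them. We claim that
$$\mathbb E\sup_{\|\Delta\|\le s}|(\mathbb P_n-\mathbb E)\Psi_\theta|\le C(s\delta+\delta^2).\tag{9}$$

We use the vector contraction inequality (Maurer, 2016). For $1$-Lipschitz functions $\psi_i$, vectors $y_i(\theta)$ and independent Rademacher signs, it states that
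$$\mathbb E\sup_\theta\sum_i\epsilon_i\psi_i\{y_i(\theta)\}\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,a}\epsilon_{ia}y_{ia}(\theta).$$
After symmetrization, it therefore suffices to bound the Rademacher average of each coordinate of $\Delta$. For an $L^2$ ball of radius $s$ in an $N$-dimensional space, that average is at most $Cs(N/n)^{1/2}$. This gives $Cs(\tau/n)^{1/2}$ for $m$ and $v$.

For $f$, let $\mathcal N$ be the $1/J$-neighborhood of $\gamma(U)$. It meets the supports of $O(J^q)$ B-splines, and $\mathbb P(Z\notin\mathcal N)\le CJ^4\varepsilon^4$ by (8). Splitting on this event gives the bound $Cs(J^q/n)^{1/2}+CJ^4\varepsilon^4$. By (4) and $\beta\ge2$, each of $\tau/n$, $J^q/n$ and $J^4\varepsilon^4$ is at most $C\delta^2$. This proves (9).

The first assertion follows from (9) with $s$ equal to the diameter of $\Theta$, together with Chebyshev's inequality at $\theta^\circ$.

For the second, fix $c_2>0$ and take $s_j=2^jA\delta$, $j\ge0$, with $A\ge1$. By Markov's inequality, the supremum in (9) at $s_j$ exceeds $c_2s_j^2/4$ with probability at most $C/(c_22^jA)$. Summing over $j$ shows that, for large $A$ and with high probability,
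$$|(\mathbb P_n-\mathbb E)\Psi_\theta|\le c_2(\|\Delta\|^2+A^2\delta^2)\qquad\text{for all }\theta\in\Theta.$$
By the chain rule, $D\hat{\mathcal L}(\theta)[\Delta]$ is a finite sum of terms $\mathbb P_n\Psi_\theta$, each multiplied by a polynomial in the five moments. Also $|\mathbb E\Psi_\theta|\le C\|\Delta\|$. The total error is thus at most $Cc_2(\|\Delta\|^2+A^2\delta^2)+C_\eta\delta\|\Delta\|$. Choose $c_2$ small. ∎

**Proof of Theorem 4.** *Approximation.* We use local spline quasi-interpolants (de Boor, 2001). On a uniform mesh of width $1/J$, they approximate a bounded subset of $C^\beta$ uniformly within $CJ^{-\beta}$. Their coefficients are translates of a fixed bounded local functional, so they are $O(1)$, with neighboring differences $O(1/J)$.

Apply this to the standardized coordinates of $f^*$, and to $C^r$ extensions of $\mu_k^*$ and $\phi_k$. For large $\kappa$, (8) gives $\theta_k^\circ\in\Theta$ with $\|\theta_k^\circ-\theta_k^*\|\le C\delta$. Hence $\|\mathcal R(\theta_k^\circ)\|\le C\delta$. The same construction at level $J_0$, followed by rounding, gives a starting value within $C(J_0^{-2}+\varepsilon)$ of $\theta_k^*$.

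We work on the event that Lemma 4 holds for $\theta_1^\circ,\dots,\theta_q^\circ$. On it, $\sup_\Theta|\hat{\mathcal L}-\mathcal L|\le C_\eta\delta$.

*Stationary points.* Suppose that $\theta$ meets the stopping rule and that $\hat{\mathcal L}(\theta)\le c_0$ for a small constant $c_0$. Put $R=\|\mathcal R(\theta)\|$, so that $R^2\le2c_0$ for small $\delta$. By Lemma 3, after applying a symmetry, $\Delta=\theta-\theta_k^\circ$ satisfies $\|\Delta\|\le C(R+\delta)$ for some $k$.

Taylor's formula gives $D\mathcal R(\theta)[\Delta]=\mathcal R(\theta)-\mathcal R(\theta_k^\circ)+O(\|\Delta\|^2)$. Hence
$$D\mathcal L(\theta)[\Delta]\ge2R^2-CR(\delta+\|\Delta\|^2)\ge R^2-C\delta^2,$$
provided $c_0$ is small. This choice of $c_0$ does not depend on $\eta$. The stopping rule gives $D\hat{\mathcal L}(\theta)[\Delta]\le\delta^2$. By Lemma 4,
$$R^2\le Cc_1(R^2+\delta^2)+C_\eta\delta^2.$$
Taking $c_1$ small, we obtain $R+\operatorname{dist}(\theta,\mathcal O_k)\le C_\eta\delta$.

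*The algorithm.* Along segments in $\Theta$, both $\hat{\mathcal L}$ and its second derivative are bounded by a constant. Each step therefore lowers $\hat{\mathcal L}$ by at least $\delta^5-C\delta^6\ge\delta^5/2$. Each run stops after $O(\delta^{-5})=O(n^{5/2})$ steps and involves $O(J^d+\tau)$ variables, so the running time is polynomial.

By Lemma 3, for small $c_0$ the set $\{\hat{\mathcal L}\le c_0\}$ lies in small, uniformly separated neighborhoods of the orbits. For large $J_0$, each of these neighborhoods contains a starting value with $\hat{\mathcal L}\le c_0$. The criterion decreases and the steps have length $O(\delta^3)$, so a run from that value stays in its neighborhood. Its output is within $C_\eta\delta$ of the orbit and has $\hat{\mathcal L}\le C_\eta\delta\le\delta^{1/2}$. It is therefore accepted.

Conversely, every accepted output of rank $K$ is within $C_\eta\delta$ of an orbit. So there are exactly $q$ groups. A candidate of smaller rank becomes a member of $\Theta$ when $v$ is padded with zeros. It is at distance at least one from every orbit, so Lemma 3 bounds its criterion away from zero and it is rejected. Hence $\hat K=K$ and $\hat q=q$.

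Finally, the population version $S(\theta)$ of $\hat S$ is Lipschitz on bounded sets, and $C_k^*(s,t)=\phi_k(s)'S(\theta_k^*)\phi_k(t)$. Lemma 4 thus gives $\|\hat C_k-C_k^*\|\le C_\eta\delta$. The other two errors are components of the distance to $\mathcal O_k$. ∎

**Proof of Theorem 5.** We prove the first bound even when $h(T_1)$ and $h(T_2)$ are observed without error. Define vectors in $\mathbb R^K$ by
$$\varphi(t)=(1,t,\dots,t^{K-1})',\qquad\vartheta(t)=(t^2,-2t,1,0,\dots,0)',$$
so that $\varphi(s)'\vartheta(t)=(s-t)^2$. Let $N=\lceil n^{1/(2r+1)}\rceil$ and $a=c_3N^{-r}$ with $c_3$ small. Take a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For $z\in\{0,1\}^N$, put $w_z(t)=a\sum_jz_j\psi(Nt-j+1)$ and
$$\mu=0,\qquad \Phi_1=\varphi+w_z\vartheta,\qquad \Phi_k(t)=e^{kt}\varphi(t)\quad(k\ge2).$$
These models lie in $\mathscr A_M$ for large $M$.

*Separation.* Let $C^z$ be the standardized covariance of the first factor and $V^z$ its range. The third coordinate of $\Phi_1$ is $t^2+w_z$. It equals $C^z\chi$ for some $\chi$ with $\|\chi\|\le C$. Since $C^{z'}\chi$ and $t^2+w_{z'}$ lie in $V^{z'}$,
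$$C\|C^z-C^{z'}\|\ge\operatorname{dist}(w_z-w_{z'},V^{z'})\ge\tfrac12\|w_z-w_{z'}\|.$$
The last step holds for large $N$, because unit vectors of $V^{z'}$ are uniformly Lipschitz and $w_z-w_{z'}$ has mean zero on each cell. So the squared separation is at least $ca^2/N$ times the Hamming distance. Any other matching of the factors gives a separation bounded away from zero.

*Hellinger distance.* Fix the two times $s\neq t$. Divide factor $k\ge2$ by its known exponential, and express each pair of factor values as a value and a divided difference. The resulting vector is linear in $\zeta$, and its coefficient rows have a uniformly well-conditioned Gram matrix $\mathsf G_z$.

By spherical symmetry, this vector has the law of $\mathsf G_z^{1/2}$ times the first $2q$ coordinates of $\zeta$. Since $\sqrt\rho$ is $C^1$ with compact support, the law of $\operatorname{diag}(\mathsf G_z^{1/2},I)\zeta$ is Lipschitz in $\mathsf G_z$ for the Hellinger distance. The conditional Hellinger distance between two models is therefore at most $C\|\mathsf G_z-\mathsf G_{z'}\|$.

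Only the first $2\times2$ block of $\mathsf G_z$ depends on $w=w_z$. By the identity $\varphi(s)'\vartheta(t)=(s-t)^2$, its part linear in $w$ is
$$\{w(s)+w(t)\}\begin{pmatrix}0&s-t\\ s-t&-2\end{pmatrix}.$$
Its quadratic part is $O\{a^2\min(N,|s-t|^{-1})^2\}$. If $z$ and $z'$ differ in one coordinate, the Gram matrices agree unless $s$ or $t$ lies in that cell. Integrating over $(s,t)$ bounds the squared Hellinger distance for one subject by
$$CN^{-1}(a^2+a^4N^3)\le Ca^2/N\le Cc_3^2/n.$$

For small $c_3$, neighboring $n$-sample laws thus have total variation distance at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $z$ has expected Hamming error at least $N/4$ for some $z$. As the error is at most $N$, it is at least $N/8$ with probability at least $1/8$. Apply this to the model nearest to $\hat C$ to obtain the first bound.

*Factor values.* The statistic $p^{-1}\mathbf B'X=h(T)+N(0,I_q/p)$ is sufficient for $h(T)$. So their mutual information is at most $(q/2)\log(1+Cp)$. Since $h(T)$ has a bounded density, its conditional differential entropy given $X$ is at least $-C-(q/2)\log p$. The normal law maximizes entropy for a given second moment, so every estimator of $h(T)$ has mean squared error at least $c/p$. Standardization changes only the constant. ∎

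## References

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Feizi, S. and Tse, D. (2017). Maximally correlated principal component analysis. arXiv:1702.05471.

Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

Freyberger, J. (2018). Non-parametric panel data models with interactive fixed effects. *Review of Economic Studies* 85, 1824–1851.

Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis* 76, 110–125.

Guo, S., Qiao, X. and Wang, Q. (2022). Factor modelling for high-dimensional functional time series. arXiv:2112.13651.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Annals of Statistics* 34, 1493–1517.

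Hall, P., Müller, H.-G. and Yao, F. (2008). Modelling sparse generalized longitudinal observations with latent Gaussian processes. *Journal of the Royal Statistical Society B* 70, 703–723.

Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, E. and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*.

Hälvä, H., So, J., Turner, R. E. and Hyvärinen, A. (2024). Identifiable feature learning for spatial data with nonlinear ICA. *AISTATS*.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 195–216.

Hyvärinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. *AISTATS*.

Kagan, A. M., Linnik, Y. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Kruskal, J. B. and Shepard, R. N. (1974). A nonmetric variety of linear factor analysis. *Psychometrika* 39, 123–157.

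Lacoste-Julien, S. (2016). Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*.

Tavakoli, S., Nisol, G. and Hallin, M. (2023). Factor models for high-dimensional functional time series II: Estimation and forecasting. *Journal of Time Series Analysis* 44, 601–621.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, X., Zhang, Y. and Shi, J. Q. (2025). Identification and estimation of general nonlinear structured latent factor model for functional data. *Statistica Sinica*, doi:10.5705/ss.202025.0148.

Wen, S. and Lin, H. (2022). Factor-guided functional PCA for high-dimensional functional data. arXiv:2211.12012.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
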